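# Tight Sample Complexity for Path Integral Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based planners are a standard tool in robotics and model-based reinforcement learning. Model predictive path integral control (MPPI) draws $N$ Gaussian perturbations of a plan in $\mathbb R^d$ and moves to their softmax-weighted average. The usual analysis treats this average as an importance sampling estimate of an exact integral. An accurate estimate takes at least order $d$ samples, and exponentially many at low temperature. It has remained open how many samples the algorithm itself needs.

We settle this question for convex $G$-Lipschitz costs. From distance $R$, optimally tuned MPPI reaches error $\epsilon$ in
$$\Theta\Big(\frac{G^2R^2}{\epsilon^2}\sqrt{\frac{d}{\log(1+N^2/d)}}\Big)$$
iterations, for every $N$ from $2$ to $e^{\Omega(d)}$. So two samples suffice, the speedup is linear up to $N=\sqrt d$, and further samples gain only the square root of a logarithm. The lower bound allows adaptive annealing and any monotone weighting rule. We also find the limiting error at each fixed temperature, including its constant. For non-convex Lipschitz costs, we show that about $\sqrt d$ samples are necessary and sufficient to find approximate stationary points of the free energy.

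## 1 Introduction

Many learning systems choose their actions by simulating random candidates and averaging the good ones. Examples include path integral control [Kap05], reward-weighted regression [PS07], PI² [TBS10], MPPI [WAT17] and the planner of TD-MPC [HWS22]. The same average appears in optimization as the Hamilton–Jacobi proximal operator [OHF23] and as consensus hopping [FHKM26]. These methods need no derivatives, and the simulations of one iteration can run in parallel. Their common core is the following update.

**Definition 1.1** (MPPI iteration [WAT17, WCSB19])**.** Let $f:\mathbb R^d\to\mathbb R$ be a cost, $N\ge2$ a sample size, $\sigma>0$ a noise scale and $\lambda>0$ a temperature. Given $m_t$, draw independent $z_1,\dots,z_N\sim\mathcal N(0,I_d)$ and set
$$x_i:=m_t+\sigma z_i,\qquad w_i:=\frac{e^{-f(x_i)/\lambda}}{\sum_{j=1}^Ne^{-f(x_j)/\lambda}},\qquad m_{t+1}:=\sum_{i=1}^Nw_ix_i .$$

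In planning, $m_t$ is a control sequence, $f$ is the total cost of a rollout, and $d$ is the horizon times the number of actuators. A fixed non-isotropic covariance reduces to this case by a linear change of variables. The theory of MPPI usually starts from its infinite-sample limit.

**Definition 1.2** (Exact step and free energy [WCSB19, FSW26])**.** Let $\pi_m$ be the probability measure with density proportional to $e^{-f(m+\sigma z)/\lambda-\|z\|^2/2}$. The exact step is $m\mapsto m+\sigma\,\mathbb E_{\pi_m}[z]$. It is a gradient step on the free energy
$$F(m):=-\lambda\log\mathbb E_{z\sim\mathcal N(0,I_d)}\big[e^{-f(m+\sigma z)/\lambda}\big].$$

Approximating the exact step is expensive. Even for a constant cost, the mean squared error is $\sigma^2d/N$. In general, importance sampling needs a number of samples exponential in the relative entropy of $\pi_m$ [CD18]. This number is about $\exp(\sigma^2G^2/2\lambda^2)$ for a linear cost of slope $G$. It is $e^{\Omega(d)}$ for $f(x)=\frac12\|x\|^2$ with $\sigma^2=\lambda$. MPPI is nevertheless run with modest $N$, often with nearly all the weight on a few samples. This raises the question:

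*How many samples per iteration does MPPI need in order to optimize, and what do additional samples buy?*

### 1.1 Our main result

We define
$$\Lambda(N,d):=\sqrt{\frac{d}{\log(1+N^2/d)}} .$$
This is $\Theta(d/N)$ for $N\le\sqrt d$, and $\Theta(\sqrt{d/\log N})$ for $N\ge d$.

**Theorem 1.3** (Informal version of Theorem 6.4)**.** *Let $2\le N\le e^{c_0d}$ and $e^{-c_0d}\le\epsilon/(GR)\le1/256$. On every convex $G$-Lipschitz cost with a minimizer within distance $R$ of $m_0$, MPPI with suitable fixed $\sigma,\lambda$ reaches error $\epsilon$ in $O(\Lambda(N,d)G^2R^2/\epsilon^2)$ expected iterations. There is one such cost on which every adaptive choice of $\sigma_t,\lambda_t$ needs $\Omega(\Lambda(N,d)G^2R^2/\epsilon^2)$ iterations. The lower bound still holds if softmax is replaced by any monotone weighting rule.*

The next result covers untuned parameters, including temperatures at which the weights collapse onto one sample.

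**Theorem 1.4** (Informal version of Theorems 6.1 and 6.2)**.** *Let $N\ge2$, $\sigma$ and $\lambda$ be arbitrary.*

- *Let $N_{\rm eff}$ be the effective sample size on a linear cost of slope $G$. On every convex $G$-Lipschitz cost, MPPI reaches error $\frac{\lambda d}{2(N_{\rm eff}-1)}$ up to lower-order terms as $d\to\infty$. On $G\|x\|$, improving this by any constant factor takes $e^{\Omega(d)}$ iterations.*
- *On a convex cost with no Lipschitz bound, MPPI evaluates a point of cost at most $\max_{\|x-x^*\|\le6\sigma d}f(x)+6\lambda d$ within $6+R^2/(2\sigma^2d)$ expected iterations.*

The threshold $\sqrt d$ also appears without convexity.

**Theorem 1.5** (Informal version of Theorem 6.3)**.** *Let $f$ be $G$-Lipschitz and bounded below, and let $\lambda=\sigma G$. With $N=O(\sqrt d/\epsilon^2+1/\epsilon^4)$ samples, the long-run average of $\mathbb E\|\nabla F(m_t)\|^2$ is at most $\epsilon^2G^2$. The factor $\sqrt d$ can be replaced by the Gaussian width of the normalized gradients of $f$. In the worst case it is necessary up to a logarithmic factor.*

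The upper bounds never require the sampled step to be close to the exact step. We integrate by parts through the normalized weights instead. The sampling noise then enters through the trace of the Hessian of a potential, multiplied by $\sum_iw_i^2$. The drift is a positive combination of true gradients, with total weight $1-\sum_iw_i^2$. Gaussian isoperimetry shows that linear costs maximize $\mathbb E\sum_iw_i^2$, which controls both terms.

Our results concern repeated updates on one cost, and we do not analyze the receding-horizon closed loop. The lower bound does not cover covariance adaptation, or steps that leave the convex hull of the samples.

### 1.2 Related work

**Theory of path integral methods.** [YPH+24] proved linear contraction of MPPI on quadratic costs as $N\to\infty$. [FSW26] viewed the exact step as preconditioned gradient descent and proved descent and stationarity for it. Theorem 1.5 is a finite-sample counterpart of that result. [YTK+22] bounded the Monte Carlo error of one update, and general bounds for importance sampling are in [APSS17, CD18]. [FHKM26] proved global convergence of consensus hopping on a class of non-convex costs. [FB26] gave semi-global convergence and finite-sample error bounds for MPPI. Our theorems do not imply those global statements. To our knowledge, no earlier analysis of MPPI gives arbitrary accuracy with a fixed number of samples, or matching bounds in $N$ and $d$.

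**Zeroth-order optimization.** Methods built on finite differences are well understood [NS17, DJWW15]. A total of $O(dG^2R^2/\epsilon^2)$ evaluations is known to suffice for them [Sha17]. We show that MPPI attains this total precisely when $N=O(\sqrt d)$. Charging isotropic noise to the trace of a Hessian is a technique from [MGN+23, YYFL23]. For evolution strategies, progress rates on the sphere function show that averaging cancels part of the noise [Bey01]. Lower bounds are known for methods that keep the best sample [Jäg06] and for methods that use only comparisons [FT11]. Neither model includes softmax averaging.

**Gaussian tools.** On a linear cost, the weights form the Gibbs measure of the random energy model [Der81]. Integration by parts through Gibbs weights is standard for spin glasses [Tal11], and it was applied to normalized importance weights in [TLGM19]. Lemma 4.2 contracts a Gaussian toward a fixed point, as in [LV16]. It compares with a ball, as in the analysis of the normalized subgradient method [Nes04].

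## 2 Preliminary

Section 2.1 fixes notation. Section 2.2 gives the basic definitions. Section 2.3 collects the Gaussian facts that we use.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^p}:=(\mathbb E|X|^p)^{1/p}$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between lines.

For one iteration started at $m$, we write $m^+$ for the next iterate. We set
$$\zeta:=\sum_iw_iz_i,\qquad g_i:=\frac\sigma\lambda\nabla f(x_i),\qquad h_i:=w_i(1-w_i),\qquad \nu:=\mathbb E\|w\|^2 .$$
Then $m^+=m+\sigma\zeta$, $\sum_ih_i=1-\|w\|^2$ and $\nu\ge1/N$.

All costs are locally Lipschitz and satisfy $\|\nabla f(x)\|\le Ae^{A\|x\|}$ almost everywhere, for some $A$. This only serves to justify integration by parts, and $A$ enters no bound.

### 2.2 Basic Definitions

**Definition 2.1** (Star-convexity and hitting time)**.** Let $x^*$ minimize $f$, and let $f^*:=f(x^*)$. We call $f$ star-convex about $x^*$ if
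$$f(\theta x^*+(1-\theta)x)\le\theta f^*+(1-\theta)f(x)\qquad\text{for all }x\text{ and }\theta\in[0,1].$$
We define $\tau_\epsilon:=\min\{t\ge0:f(m_t)\le f^*+\epsilon\}$.

Convex costs are star-convex. Star-convexity gives $\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*$ wherever $f$ is differentiable. One extra evaluation per iteration lets the algorithm return its best iterate.

**Definition 2.2** (Linear benchmark)**.** Let $\beta>0$, let $\gamma_1,\dots,\gamma_N$ be independent $\mathcal N(0,1)$ variables, and let $p_i:=e^{\beta\gamma_i}/\sum_je^{\beta\gamma_j}$. We define
$$\bar\nu:=\mathbb E\|p\|^2,\qquad N_{\rm eff}:=1/\bar\nu,\qquad a:=\beta(1-\bar\nu).$$
For a $G$-Lipschitz cost we always take $\beta:=\sigma G/\lambda$.

### 2.3 Tools for Gaussian Vectors

**Fact 2.3** (See [Led01, Pis86, DS01])**.** *Let $z,z'\sim\mathcal N(0,I_d)$ be independent, and let $\gamma\sim\mathcal N(0,1)$.*

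- *Part 1. If a vector field $X$ and its weak derivative are square integrable for the Gaussian measure, then $\mathbb E\langle z,X(z)\rangle=\mathbb E\operatorname{div}X(z)$.*
- *Part 2. If $\phi$ is $1$-Lipschitz, then $\mathbb Ee^{\theta(\phi(z)-\mathbb E\phi(z))}\le e^{\theta^2/2}$ for all real $\theta$, and $\operatorname{Var}\phi(z)\le1$.*
- *Part 3. If $\phi$ is $\beta$-Lipschitz, then $\phi(z)$ has the law of $Q(\gamma)$ for some non-decreasing $\beta$-Lipschitz $Q:\mathbb R\to\mathbb R$.*
- *Part 4. If $\phi$ is locally Lipschitz, then $\mathbb E|\phi(z)-\phi(z')|\le\sqrt{\pi/2}\;\mathbb E\|\nabla\phi(z)\|$.*
- *Part 5. For $N\le d$, the least singular value of a $d\times N$ standard Gaussian matrix is at least $\sqrt d-\sqrt N-\theta$ with probability at least $1-e^{-\theta^2/2}$.*

Part 3 is a form of Gaussian isoperimetry. Take $Q(t):=\inf\{r:\Pr[\phi(z)\le r]\ge\Pr[\gamma\le t]\}$. The isoperimetric inequality gives $Q(t+\theta)\le Q(t)+\beta\theta$ for $\theta\ge0$.

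**Lemma 2.4.** *Let $\phi$ be $1$-Lipschitz. Let $X\in[0,1]$ be a function of $z_1,\dots,z_N$ with mean $q>0$. Then*
$$\mathbb E\big[X\max_i\phi(z_i)\big]\le q\big(\mathbb E\phi(z_1)+\sqrt{2\log(N/q)}\big).$$

*Proof.* For $\theta>0$ we have
$$\exp\Big(\frac\theta q\,\mathbb E[X\max_i\phi(z_i)]\Big)\le\frac1q\,\mathbb E\big[Xe^{\theta\max_i\phi(z_i)}\big]\le\frac Nq\,e^{\theta\mathbb E\phi(z_1)+\theta^2/2},$$
where the first step is Jensen's inequality for the density $X/q$, and the second step uses $X\le1$ and Part 2 of Fact 2.3. Take $\theta=\sqrt{2\log(N/q)}$. ∎

## 3 Analysis for Softmax Weights

Section 3.1 proves an exact identity for the sampled step. Section 3.2 bounds $\nu$ for Lipschitz costs. Section 3.3 bounds $\nu$ for arbitrary costs.

### 3.1 An Identity for the Sampled Step

**Lemma 3.1.** *Let $V:\mathbb R^d\to\mathbb R^d$ be continuously differentiable with bounded Jacobian $DV$. Then*
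$$\mathbb E\langle\zeta,V(\zeta)\rangle=\mathbb E\Big[\|w\|^2\operatorname{tr}DV(\zeta)-\sum_ih_i\langle g_i,V(\zeta)\rangle-\sum_iw_i^2\langle g_i,DV(\zeta)(z_i-\zeta)\rangle\Big].$$

*Proof.* Differentiating the softmax gives $\nabla_{z_i}w_j=-w_i(\mathbf 1_{i=j}-w_j)g_i$. Therefore
$$\nabla_{z_i}w_i=-h_ig_i,\qquad\frac{\partial\zeta}{\partial z_i}=w_iI_d-w_i(z_i-\zeta)g_i^\top.\tag{1}$$
For each $i$ we have
$$\begin{aligned}\mathbb E\langle z_i,w_iV(\zeta)\rangle&=\mathbb E\operatorname{div}_{z_i}\big(w_iV(\zeta)\big)\\&=\mathbb E\big[-h_i\langle g_i,V(\zeta)\rangle+w_i^2\operatorname{tr}DV(\zeta)-w_i^2\langle g_i,DV(\zeta)(z_i-\zeta)\rangle\big],\end{aligned}$$
where the first step is Part 1 of Fact 2.3, and the second step uses the chain rule and Eq. (1). Summing over $i$ proves the claim. ∎

### 3.2 Linear Costs are Extremal

**Lemma 3.2.** *If $f$ is $G$-Lipschitz, then $\nu\le\bar\nu$ at every $m$.*

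*Proof.* The map $z\mapsto-f(m+\sigma z)/\lambda$ is $\beta$-Lipschitz. By Part 3 of Fact 2.3, $w$ has the law of the softmax of $(Q(\gamma_i))_i$, where $Q$ is non-decreasing and $\beta$-Lipschitz.

Fix the $\gamma_i$ and put $r_i:=\beta\gamma_i-Q(\gamma_i)$. For $\theta\in[0,1]$, let $w(\theta)$ be the softmax of $(Q(\gamma_i)+\theta r_i)_i$. Both $(r_i)_i$ and $(w_i(\theta))_i$ are ordered in the same way as $(\gamma_i)_i$. Hence
$$\frac{\mathrm d}{\mathrm d\theta}\|w(\theta)\|^2=2\sum_iw_i^2\Big(r_i-\sum_jw_jr_j\Big)=\sum_{i,j}w_iw_j(w_i-w_j)(r_i-r_j)\ge0 .$$
Since $w(1)=p$, taking expectations gives $\nu\le\bar\nu$. ∎

**Lemma 3.3.** *The quantities of Definition 2.2 satisfy:*

- *Part 1. $\bar\nu\le e^{2\beta^2}/N$.*
- *Part 2. $a=\mathbb E\sum_ip_i\gamma_i$, and $a\ge\frac14\min\{\beta,\frac12\sqrt{\log N}\}$.*

*Proof.* **Proof of Part 1.** Let $\bar\gamma$ be the average of the $\gamma_i$. The AM–GM inequality gives $p_i\le e^{\beta(\gamma_i-\bar\gamma)}/N$. The variable $\gamma_i-\bar\gamma$ is a centered Gaussian of variance at most $1$, so $\mathbb Ep_i^2\le e^{2\beta^2}/N^2$.

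**Proof of Part 2.** Integration by parts gives $\mathbb E[p_i\gamma_i]=\beta\,\mathbb E[p_i(1-p_i)]$, which proves the formula for $a$. The derivative of $\sum_ip_i\gamma_i$ in $\beta$ is a variance, so $a$ is non-decreasing in $\beta$. For $\beta\le\frac12\sqrt{\log N}$, Part 1 gives $\bar\nu\le N^{-1/2}\le3/4$, and so $a\ge\beta/4$. ∎

### 3.3 A Bound without Lipschitz Continuity

The next lemma says that the weights can only collapse when the weighted gradients are large.

**Lemma 3.4.** *For every cost, $\nu\le\frac2{N+1}+\mathbb E\sum_ih_i\|g_i\|$.*

*Proof.* Let $w_1'$ be obtained from $w_1$ by replacing $z_1$ with an independent copy $z_0$. Then
$$\mathbb Ew_1^2=\mathbb E[w_1w_1']+\tfrac12\mathbb E(w_1-w_1')^2\le\mathbb E[w_1w_1']+\mathbb E[h_1\|g_1\|],$$
where the second step uses $|w_1-w_1'|\le1$, Part 4 of Fact 2.3 in the variable $z_1$, and Eq. (1).

Put $e_i:=e^{-f(m+\sigma z_i)/\lambda}$ for $0\le i\le N$, and $S:=\sum_{i\ge2}e_i$. Then
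$$w_1w_1'=\frac{e_0e_1}{(e_0+S)(e_1+S)}\le\frac{e_0}{e_0+e_1+S}\cdot\frac{e_1}{e_1+S}+\frac{e_1}{e_0+e_1+S}\cdot\frac{e_0}{e_0+S},$$
because the right side equals the left side times $\frac{e_0+e_1+2S}{e_0+e_1+S}$. The right side is the probability that two draws without replacement, with weights $e_0,\dots,e_N$, produce the pair $\{0,1\}$. By exchangeability its mean is $\frac2{N(N+1)}$. The claim follows from $\nu=N\,\mathbb Ew_1^2$. ∎

## 4 Analysis for One Iteration

Section 4.1 bounds the change in distance for Lipschitz costs, and Section 4.2 does so for general convex costs. Section 4.3 bounds the change in free energy without convexity.

### 4.1 Distance Decrease for Lipschitz Costs

We define
$$\mathcal E_0:=\frac{\lambda d}{2(N_{\rm eff}-1)}=\frac{G\sigma d\,\bar\nu}{2a},\qquad\bar\rho:=\sqrt d+\sqrt{2\log\frac N{1-\bar\nu}},\qquad\mathcal E:=\mathcal E_0+\frac52G\sigma\bar\rho.\tag{2}$$

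**Lemma 4.1.** *Suppose that*

- *$f$ is $G$-Lipschitz and star-convex about $x^*$;*
- *$f(m)-f^*\ge\mathcal E$.*

*Then*
$$\mathbb E\|m^+-x^*\|^2\le\|m-x^*\|^2-\frac{2\sigma a}G\big(f(m)-f^*-\mathcal E\big).$$

*Proof.* Put $u:=(x^*-m)/\sigma$, $\Delta:=(f(m)-f^*)/\lambda$ and $\rho:=\max_j\|z_j\|$. Let $\zeta_i:=\sum_{j\ne i}w_jz_j/(1-w_i)$. Then $\|\zeta_i\|\le\rho$ and $z_i-\zeta=(1-w_i)(z_i-\zeta_i)$. Define $y_i:=w_iz_i+(\frac12-w_i)\zeta_i$. We have
$$\begin{aligned}\mathbb E\|\zeta-u\|^2-\|u\|^2&=d\nu-\mathbb E\sum_ih_i\big\langle g_i,\ \zeta-2u+w_i(z_i-\zeta_i)\big\rangle\\&=d\nu-2\,\mathbb E\sum_ih_i\langle g_i,y_i-u\rangle,\end{aligned}\tag{3}$$
where the first step is Lemma 3.1 with $V(\zeta)=\zeta-2u$, and the second step uses $\zeta=w_iz_i+(1-w_i)\zeta_i$.

Star-convexity and the Lipschitz bound give
$$\langle g_i,z_i-u\rangle\ge(f(x_i)-f^*)/\lambda\ge\Delta-\beta\rho .$$
Also $\|g_i\|\le\beta$ and $\|z_i-y_i\|\le(1-w_i+|\frac12-w_i|)\rho\le\frac32\rho$. Hence $\langle g_i,y_i-u\rangle\ge\Delta-\frac52\beta\rho$. It follows that
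$$\begin{aligned}\mathbb E\|\zeta-u\|^2-\|u\|^2&\le d\nu-2(1-\nu)\Delta+5\beta\,\mathbb E[(1-\|w\|^2)\rho]\\&\le d\nu-2(1-\nu)\big(\Delta-\tfrac52\beta\bar\rho\big)\\&\le-2(1-\nu)(\Delta-\mathcal E/\lambda)\\&\le-2(1-\bar\nu)(\Delta-\mathcal E/\lambda).\end{aligned}$$
The first step uses Eq. (3). The second step uses Lemma 2.4 with $X=1-\|w\|^2$, together with $\nu\le\bar\nu$ from Lemma 3.2. The third step uses $\frac\nu{1-\nu}\le\frac{\bar\nu}{1-\bar\nu}$. The last step uses $\nu\le\bar\nu$ and $\Delta\ge\mathcal E/\lambda$.

Multiply by $\sigma^2$ and note that $\sigma^2(1-\bar\nu)/\lambda=\sigma a/G$. ∎

### 4.2 Distance Decrease for General Convex Costs

**Lemma 4.2.** *Suppose that*

- *$f$ is convex and $f\ge\bar f$ everywhere;*
- *$f=\bar f$ on the ball of radius $6\sigma d$ about a point $x^\circ$;*
- *$P$ is the probability that some sample has cost at most $\bar f+6\lambda d$.*

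*Then $\mathbb E\|m^+-x^\circ\|^2\le\|m-x^\circ\|^2-2\sigma^2d\,(1-6P)$.*

*Proof.* Put $u:=(x^\circ-m)/\sigma$ and $S:=\mathbb E\sum_ih_i\langle g_i,z_i-u\rangle$. Apply Part 1 of Fact 2.3 to the field $w_i(u-z_i)$ in the variable $z_i$, and sum over $i$. This gives
$$\mathbb E\langle\zeta,u\rangle=\mathbb E\sum_iw_i\|z_i\|^2-d+S .$$
Since $\|\zeta\|^2\le\sum_iw_i\|z_i\|^2$, we obtain $\mathbb E\|\zeta-u\|^2-\|u\|^2\le2d-2S$.

Let $f$ be differentiable at $x$. Evaluate its tangent plane at the point of the ball that maximizes $\langle\nabla f(x),\cdot\rangle$. Convexity gives
$$\langle\nabla f(x),x-x^\circ\rangle\ge f(x)-\bar f+6\sigma d\,\|\nabla f(x)\| .$$
Consequently
$$\begin{aligned}S&\ge6d\,\mathbb E\sum_ih_i\|g_i\|+\frac1\lambda\mathbb E\sum_ih_i(f(x_i)-\bar f)\\&\ge6d\big(\nu-\tfrac23\big)+6d(1-\nu-P)\\&=2d-6dP,\end{aligned}$$
where the second step uses Lemma 3.4, $f\ge\bar f$ and $\sum_ih_i\le1$. Thus $2d-2S\le-2d(1-6P)$. ∎

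### 4.3 Free Energy Decrease

For a $G$-Lipschitz cost we define
$$\|y\|_*:=\frac1G\sup_x|\langle\nabla f(x),y\rangle|,\qquad\omega:=\mathbb E_{z\sim\mathcal N(0,I_d)}\|z\|_* ,$$
where the supremum is over points of differentiability. The seminorm $\|\cdot\|_*$ is $1$-Lipschitz, and $\omega\le\sqrt d$.

In this subsection $\lambda=\sigma G$. After rescaling we may take $\sigma=\lambda=G=1$. For fixed $m$, put $\varrho(z):=\exp(\mathbb Ef(m+z')-f(m+z))$, where $z'\sim\mathcal N(0,I_d)$. Jensen's inequality and Part 2 of Fact 2.3 give
$$\mathbb E\varrho\ge1,\qquad\mathbb E\varrho^2\le e^2,\qquad\mathbb E\varrho^{-2}\le e^2.\tag{4}$$

**Lemma 4.3** (Hessian of the free energy)**.** *At every $m$, with $b:=\mathbb E_{\pi_m}[z]$, we have:*

- *Part 1. $\nabla F(m)=-b=\mathbb E_{\pi_m}\nabla f(m+z)$, and $\nabla^2F(m)\preceq I_d$.*
- *Part 2. $|\langle g,\nabla^2F(m)y\rangle|\le2\|g\|\|y\|_*$ for all $g,y\in\mathbb R^d$.*
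- *Part 3. $\operatorname{tr}\nabla^2F(m)\le\omega+4$.*

*Proof.* **Proof of Part 1.** Differentiating the Gaussian kernel gives $\nabla F=-b$ and $\nabla^2F=I_d-\operatorname{Cov}_{\pi_m}(z)$. Integration by parts under $\pi_m$ gives $\mathbb E_{\pi_m}[z+\nabla f]=0$ and $\mathbb E_{\pi_m}[(z+\nabla f)(z-b)^\top]=I_d$. This proves Part 1. It also shows that
$$\nabla^2F(m)=\mathbb E_{\pi_m}\big[\nabla f(m+z)\,(z-b)^\top\big].\tag{5}$$

**Proof of Part 2.** Let $\|g\|=1$, and let $s$ be the standard deviation of $\langle g,z\rangle$ under $\pi_m$. Eq. (5) and the symmetry of $\nabla^2F$ give $|\langle g,\nabla^2F\,y\rangle|\le s\|y\|_*$. Taking $y=g$ gives $s^2=1-\langle g,\nabla^2F\,g\rangle\le1+s$, so $s\le2$.

**Proof of Part 3.** We have
$$\operatorname{tr}\nabla^2F(m)=\mathbb E_{\pi_m}\langle\nabla f,z\rangle+\|b\|^2\le\omega+\frac{\mathbb E[\varrho(z)(\|z\|_*-\omega)]}{\mathbb E\varrho}+1\le\omega+e+1,$$
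where the first step uses Eq. (5) and Part 1, the second step uses $\|b\|\le1$, and the last step uses Cauchy–Schwarz, Eq. (4) and $\operatorname{Var}\|z\|_*\le1$. ∎

**Lemma 4.4.** *For $\sigma=\lambda=G=1$ we have*
$$\mathbb EF(m^+)\le F(m)-\frac12\|\nabla F(m)\|^2+C\Big(\frac\omega N+\frac1{\sqrt N}\Big).$$

*Proof.* Let $b:=-\nabla F(m)$, and let $H(\theta):=\mathbb EF(m+b+\theta(\zeta-b))$ for $\theta\in[0,1]$. Then $H(1)=\mathbb EF(m^+)$. Since $\nabla^2F\preceq I_d$, we have $H(0)\le F(m)-\frac12\|\nabla F(m)\|^2$. It remains to bound $H'$.

Take $V(\zeta):=\nabla F(m+b+\theta(\zeta-b))$, so that $\|V\|\le1$. Then
$$\begin{aligned}H'(\theta)&=\mathbb E\langle\zeta-b,V(\zeta)\rangle\\&\le(\omega+4)\nu+\mathbb E\Big\|\sum_ih_ig_i+b\Big\|+4\,\mathbb E\big[\|w\|^2\max_j\|z_j\|_*\big],\end{aligned}$$
where the second step uses Lemmas 3.1 and 4.3, and $\|z_i-\zeta\|_*\le2\max_j\|z_j\|_*$.

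Lemmas 3.2 and 3.3 give $1/N\le\nu\le e^2/N$. By Lemma 2.4, the last term is at most $4\nu(\omega+2\sqrt{\log N})$. For the middle term we have
$$\Big\|\sum_ih_ig_i+b\Big\|\le\|w\|^2+\frac{\big\|\frac1N\sum_i\varrho(z_i)(g_i+b)\big\|}{\frac1N\sum_i\varrho(z_i)} .$$
The vectors $\varrho(z_i)(g_i+b)$ are independent, and they are centered by Part 1 of Lemma 4.3. By Eq. (4), the numerator has second moment at most $4e^2/N$. By Jensen's inequality and Eq. (4), the reciprocal of the denominator has second moment at most $e^2$. So the fraction has mean at most $2e^2/\sqrt N$.

Adding these bounds gives $H'(\theta)\le C(\omega/N+1/\sqrt N)$. ∎

## 5 Analysis for Hard Instances

Section 5.1 defines a class of methods and a hard cost. Section 5.2 bounds the drift on this cost, and Section 5.3 turns that into a potential bound. Section 5.4 treats the Euclidean norm.

### 5.1 The Methods and the Cost

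**Definition 5.1** (Monotone averaging method)**.** In each iteration, the method chooses $\sigma>0$ and a measurable map $W$ from $\mathbb R^N$ to the probability simplex. Each $W_i$ must be non-increasing in its $i$-th argument. These choices may depend on $f$ and on all earlier iterations. The method then draws $x_i=m+\sigma z_i$, sets $w:=W(f(x_1),\dots,f(x_N))$, and moves to $m^+:=\sum_iw_ix_i$.

This class contains MPPI with any adaptive schedule. It also contains elite averaging, and weights that decrease with rank. We keep the notation $\nu=\mathbb E\|w\|^2$.

**Definition 5.2** (Hard cost)**.** Let $k:=\lfloor d/2\rfloor$. Write a point as $(y,s)\in\mathbb R^k\times\mathbb R^k$, ignoring the last coordinate if $d$ is odd. We define
$$f_\kappa(y,s):=\|s\|+\max\{\kappa\|y\|,\|s\|\}.$$

For $0<\kappa\le1$ this cost is convex and $2$-Lipschitz, with minimum $0$. When $\sigma$ is large, the maximum hides $y$ from the samples. When $\sigma$ is small, the fluctuations of $\|s\|$ mask the weak dependence on $y$.

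In Sections 5.2 and 5.3 we assume
$$d\ge d_0,\qquad2\le N\le e^{c_0d},\qquad e^{-c_0d}\le\kappa\le1/32,\tag{6}$$
where $c_0$ is a sufficiently small absolute constant and $d_0$ is a sufficiently large one. We consider one iteration from $m=(y,s)$ with $y\ne0$. We write $z_i=(\eta_i,\xi_i)$, $\hat y:=y/\|y\|$ and $\Lambda:=\Lambda(N,d)$.

### 5.2 Upper Bound on the Drift

**Lemma 5.3.** *Let $\bar s\in\mathbb R^k$ and $\xi\sim\mathcal N(0,I_k)$. Define*
$$r:=\|\bar s+\xi\|,\qquad\psi(\xi):=\frac{k-1-\langle\xi,\bar s+\xi\rangle}r .$$
*For every integer $1\le p\le k/4$ we have:*

- *Part 1. $\mathbb Er^{-2p}\le\big(2/(k+\|\bar s\|^2)\big)^p$. In particular, $\Pr[r\le\sqrt k/2]\le2^{-\lfloor k/4\rfloor}$.*
- *Part 2. $\|\psi\|_{L^p}\le C\sqrt p$.*

*Proof.* **Proof of Part 1.** Put $K:=1+\|\bar s\|^2/k$. For $\theta\ge0$,
$$\mathbb Ee^{-\theta r^2}=(1+2\theta)^{-k/2}\exp\Big(-\frac{\theta\|\bar s\|^2}{1+2\theta}\Big)\le(1+2\theta K)^{-k/2}=\mathbb Ee^{-\theta K\|\xi\|^2},$$
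where the middle step uses $e^x\ge1+x$ with $x=\frac{2\theta\|\bar s\|^2}{k(1+2\theta)}$. Integrating against $\theta^{p-1}\mathrm d\theta/(p-1)!$ gives
$$\mathbb Er^{-2p}\le K^{-p}\,\mathbb E\|\xi\|^{-2p}=K^{-p}\prod_{j=1}^p\frac1{k-2j}\le\Big(\frac2{Kk}\Big)^p .$$
The tail bound is Markov's inequality with $p=\lfloor k/4\rfloor$.

**Proof of Part 2.** The numerator of $\psi$ is $(k-\|\xi\|^2)-1-\langle\xi,\bar s\rangle$. By the standard moment bounds for chi-square and Gaussian variables, its $L^{2p}$ norm is at most
$$C\big(\sqrt{pk}+p+\sqrt p\,\|\bar s\|\big)\le C\sqrt{p(k+\|\bar s\|^2)} .$$
Now apply Cauchy–Schwarz and Part 1. ∎

**Lemma 5.4.** *Run a monotone averaging method on $f_\kappa$. Let $\alpha:=\sum_iw_i\langle\eta_i,\hat y\rangle$ and $\ell:=1+\log(N\nu)$. Then $-\mathbb E\alpha\le C\kappa\sqrt\ell$.*

*Proof.* Take $\bar s:=s/\sigma$ in Lemma 5.3. We first show that, for each $i$,
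$$-\mathbb E[w_i\langle\eta_i,\hat y\rangle]\le\kappa\,\mathbb E[w_i\psi(\xi_i)].\tag{7}$$
Condition on the other samples. Then $w_i=U(f_\kappa(x_i))$ for a non-increasing $U:\mathbb R\to[0,1]$. The variable $f_\kappa(x_i)$ has no atoms. By mollification and dominated convergence, we may therefore assume that $U$ is smooth with bounded derivative.

Let $n(\xi):=(\bar s+\xi)/\|\bar s+\xi\|$, so that $\psi=\operatorname{div}n-\langle\xi,n\rangle$. Almost surely, $\|\nabla_yf_\kappa(x_i)\|\le\kappa$ and $\langle\nabla_sf_\kappa(x_i),n(\xi_i)\rangle\ge1$. With $U'$ evaluated at $f_\kappa(x_i)$, we get
$$\begin{aligned}-\mathbb E[w_i\langle\eta_i,\hat y\rangle]&=\sigma\,\mathbb E\big[|U'|\,\langle\nabla_yf_\kappa(x_i),\hat y\rangle\big]\\&\le\kappa\sigma\,\mathbb E\big[|U'|\,\langle\nabla_sf_\kappa(x_i),n(\xi_i)\rangle\big]\\&=\kappa\,\mathbb E[w_i\psi(\xi_i)],\end{aligned}$$
where the first step integrates by parts in $\eta_i$, the second step uses the two gradient bounds, and the last step integrates by parts in $\xi_i$. This proves Eq. (7).

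Now take $p:=\lceil\ell\rceil+1$. Since $1\le N\nu\le N$, Eq. (6) gives $2\le p\le k/4$. Then
$$\mathbb E\sum_iw_i\psi(\xi_i)\le\Big(\mathbb E\sum_iw_i^{p/(p-1)}\Big)^{(p-1)/p}N^{1/p}\|\psi\|_{L^p}\le(N\nu)^{1/p}\|\psi\|_{L^p}\le C\sqrt\ell .$$
The first step is Hölder's inequality. The second step is Jensen's inequality for the probability measure $\mathbb E\sum_iw_i(\cdot)$. The last step uses Lemma 5.3 and $(N\nu)^{1/p}\le e$. ∎

### 5.3 Potential Increase

Let $\Phi(y):=\min\{1,\frac1{4\|y\|}\}$. This function is superharmonic on $\mathbb R^k$, because $k\ge3$.

**Lemma 5.5.** *If $\|y\|>1/4$, then every monotone averaging method on $f_\kappa$ satisfies*
$$\mathbb E\Phi(y^+)\le\Phi(y)+C\kappa^2/\Lambda .$$

*Proof.* Since $\Lambda\le d$, Eq. (6) makes each failure probability of the form $CNe^{-ck}$ below smaller than both $\kappa^2/\Lambda$ and $\frac1{2N}$. Put $\theta:=\sigma/\|y\|$.

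**Case 1: $\theta\sqrt k\ge4\kappa$.** By Lemma 5.3 and Gaussian concentration, with probability at least $1-CNe^{-ck}$ all $i$ satisfy $\|s+\sigma\xi_i\|\ge\sigma\sqrt k/2$ and $\|\eta_i\|\le2\sqrt k$. On this event,
$$\kappa\|y+\sigma\eta_i\|\le\big(\tfrac14+2\kappa\big)\sigma\sqrt k\le\|s+\sigma\xi_i\| .$$
So on this event $w$ equals $\tilde w:=W\big((2\|s+\sigma\xi_i\|)_i\big)$.

The vector $\tilde w$ is independent of the $\eta_i$. Given $\tilde w$, the point $y+\sigma\sum_i\tilde w_i\eta_i$ is an isotropic Gaussian centered at $y$. Superharmonicity and $0\le\Phi\le1$ give $\mathbb E\Phi(y^+)\le\Phi(y)+CNe^{-ck}$.

**Case 2: $\theta\sqrt k<4\kappa$.** Let $\eta_i^\perp$ be the component of $\eta_i$ orthogonal to $\hat y$, and let $\zeta^\perp:=\sum_iw_i\eta_i^\perp$. Let $\mathcal G$ be the event that $\|\eta_i\|\le2\sqrt k$ and $\|\eta_i^\perp\|\ge\sqrt k/2$ for all $i$. Then $\Pr[\mathcal G^c]\le CNe^{-ck}$.

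Put $A:=\theta\alpha$ and $B:=\theta\|\zeta^\perp\|$. On $\mathcal G$ we have $|A|,B\le8\kappa\le1/4$, and hence
$$\frac{\|y\|}{\|y^+\|}=\big((1+A)^2+B^2\big)^{-1/2}\le\frac1{1+A}-\frac{B^2}5\le1-A+2A^2-\frac{B^2}5.\tag{8}$$

Changing the sign of one $\eta_i^\perp$ preserves its law, all the costs, and the event $\mathcal G$. So the cross terms in $\|\zeta^\perp\|^2$ have mean zero on $\mathcal G$, and
$$\mathbb E\big[\|\zeta^\perp\|^2\mathbf 1_{\mathcal G}\big]=\mathbb E\Big[\sum_iw_i^2\|\eta_i^\perp\|^2\mathbf 1_{\mathcal G}\Big]\ge\frac k4\big(\nu-\Pr[\mathcal G^c]\big)\ge\frac{k\nu}8.\tag{9}$$

Next,
$$\mathbb EA^2\le\theta^2\,\mathbb E\max_i\langle\eta_i,\hat y\rangle^2\le C\kappa^2\frac{\log N}d\le\frac{C\kappa^2}\Lambda.\tag{10}$$
The last step is the inequality $\log^2N\le Cd\log(1+N^2/d)$. To check it, note that $d\log(1+N^2/d)$ is at least $N^2\log2$ for $N\le\sqrt d$, at least $d\log2$ for $\sqrt d<N\le d$, and at least $d\log N$ for $d<N\le e^d$.

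We have $\Phi(y^+)\le\Phi(y)\|y\|/\|y^+\|$ and $\Phi\le1$. Also $1-A+2A^2\ge0$ for every real $A$. Therefore Eqs. (8)–(10) and Lemma 5.4 give
$$\mathbb E\Phi(y^+)\le\Phi(y)+\max\{D,0\}+\frac{C\kappa^2}\Lambda,\qquad D:=C\theta\kappa\sqrt\ell-\frac{\theta^2k\nu}{40}.$$

We bound $D$ in two ways:
$$D\le C\kappa^2\sqrt{\ell/d},\qquad D\le\frac{C\kappa^2\ell}{k\nu}\le\frac{C\kappa^2N}d\,e^{-\ell/2}.$$
The first bound uses $\theta<4\kappa/\sqrt k$. The second maximizes over $\theta$ and uses $\nu=e^{\ell-1}/N$. There are three possibilities.

- If $N\le\sqrt d$, the second bound is $O(\kappa^2N/d)=O(\kappa^2/\Lambda)$.
- If $N>\sqrt d$ and $\ell\le\log(1+N^2/d)$, the first bound is $O(\kappa^2/\Lambda)$.
- If $N>\sqrt d$ and $\ell>\log(1+N^2/d)$, the second bound is $O(\kappa^2/\sqrt d)=O(\kappa^2/\Lambda)$.

In each of them the claim follows. ∎

### 5.4 The Euclidean Norm

We return to MPPI with fixed parameters, and take $f(x)=G\|x\|$.

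**Lemma 5.6.** *Fix $N\ge2$, $\beta>0$ and $\delta\in(0,1/2)$. There is $c_1=c_1(N,\beta,\delta)>0$ such that the following holds for all large $d$. If $f(m_0)\ge\mathcal E_0$, then*
$$\Pr\big[\tau_{(1-2\delta)\mathcal E_0}\le e^{c_1d}\big]\le e^{-c_1d}.$$

*Proof.* Rescale so that $\sigma=G=1$. Then $\mathcal E_0=d\bar\nu/(2a)$, which is of order $d$.

Suppose first that $r:=\|m\|$ lies in $[(1-2\delta)\mathcal E_0,(1-\delta)\mathcal E_0]$. Put $\gamma_i:=-\langle z_i,m\rangle/r$, and define $p$ from these variables as in Definition 2.2. Below, $o(1)$ denotes a term that tends to $0$ in probability as $d\to\infty$, uniformly in $r$.

We have $\langle z_i,z_j\rangle/d=\mathbf 1_{i=j}+o(1)$. Hence $\|m+z_i\|=r-\gamma_i+\frac d{2r}+o(1)$, and so $w=p+o(1)$. The same expansion gives
$$\|m^+\|-r=-\sum_ip_i\gamma_i+\frac d{2r}\|p\|^2+o(1)\ge X+o(1),\qquad X:=-\sum_ip_i\gamma_i+\frac{a\|p\|^2}{(1-\delta)\bar\nu}.$$
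The law of $X$ does not depend on $d$. By Lemma 3.3, $\mathbb EX=a\delta/(1-\delta)>0$. Both $X$ and $\|m^+\|-r$ are at least $-\max_i\gamma_i$. So we can fix $\theta>0$ with $\mathbb Ee^{-\theta X}<1$. Dominated convergence then gives $\mathbb Ee^{-\theta\|m^+\|}\le e^{-\theta r}$ for all large $d$ and all $r$ in this interval.

If instead $r>(1-\delta)\mathcal E_0$, the bound $\|m^+\|\ge r-\max_i\gamma_i$ gives
$$\mathbb Ee^{-\theta\|m^+\|}\le K:=Ne^{\theta^2/2}e^{-\theta(1-\delta)\mathcal E_0}.$$

Write $\tau:=\tau_{(1-2\delta)\mathcal E_0}$. The two cases imply $\mathbb Ee^{-\theta\|m_{t\wedge\tau}\|}\le(t+1)K$. By Markov's inequality,
$$\Pr[\tau\le t]\le(t+1)Ne^{\theta^2/2}e^{-\theta\delta\mathcal E_0}.$$
Since $\mathcal E_0$ is of order $d$, the claim follows. ∎

**Lemma 5.7.** *Suppose that*

- *$\lambda=\sigma G$ and $\|m_0\|\ge3\sigma\sqrt d$;*
- *$T\ge1$ and $32NL\le\sqrt d$, where $L:=\sqrt{2\log(8NT)}$.*

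*Then, with probability at least $1/2$, we have $\|\nabla F(m_t)\|\ge G/2$ for all $t\le T$.*

*Proof.* Rescale so that $\sigma=\lambda=G=1$. Consider the event that, in each of the first $T$ iterations, $|\langle z_i,m_t\rangle|\le L\|m_t\|$ for all $i$, and the matrix $[z_1,\dots,z_N]$ has least singular value at least $\sqrt d/2$. By Fact 2.3 and the assumption on $L$, this event fails with probability at most $\frac14+Te^{-d/32}\le\frac12$.

On this event $\|\zeta\|^2\ge d\|w\|^2/4\ge d/(4N)$. Hence
$$\|m_{t+1}\|\ge\|m_t\|-L,\qquad\|m_{t+1}\|^2\ge\|m_t\|^2-2L\|m_t\|+\frac d{4N}.$$
If $\|m_t\|\le4\sqrt d$, the second inequality shows that the norm does not decrease. Otherwise the first inequality gives $\|m_{t+1}\|\ge3\sqrt d$. Thus $\|m_t\|\ge3\sqrt d$ for all $t\le T$.

The function $F$ is convex, because a convolution of log-concave functions is log-concave [Pré73]. Jensen's inequality gives $F(0)\le\sqrt d$. The bound $\|m+z\|\ge\|m\|+\langle z,m\rangle/\|m\|$ gives $F(m)\ge\|m\|-\frac12$. For $\|m\|\ge3\sqrt d$ we conclude that
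$$\|\nabla F(m)\|\ge\frac{F(m)-F(0)}{\|m\|}\ge\frac12 .$$
This proves the lemma. ∎

## 6 Convergence Analysis

Section 6.1 treats arbitrary parameters. Section 6.2 treats non-convex costs. Section 6.3 proves the main result.

### 6.1 Convergence at Every Temperature

**Theorem 6.1** (Formal version of the first part of Theorem 1.4)**.** *Suppose that*

- *$f$ is $G$-Lipschitz and star-convex about $x^*$, and $\|m_0-x^*\|\le R$;*
- *$N\ge2$, $\sigma>0$ and $\lambda>0$ are arbitrary;*
- *$\mathcal E_0$ and $\mathcal E$ are given by Eq. (2).*

*Then, for every $\epsilon>0$,*
$$\mathbb E\,\tau_{\mathcal E+\epsilon}\le\frac{GR^2}{2\sigma a\epsilon}.$$
*For fixed $N$ and $\beta$, we have $\mathcal E=(1+o(1))\mathcal E_0$ as $d\to\infty$. In this limit, on the cost $G\|x\|$ started from $f(m_0)\ge\mathcal E_0$, reaching any fixed fraction of $\mathcal E_0$ smaller than $1$ takes $e^{\Omega(d)}$ iterations with probability $1-e^{-\Omega(d)}$.*

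*Proof.* Write $\tau:=\tau_{\mathcal E+\epsilon}$. Lemma 4.1 applies at every time before $\tau$. So, for every $n$,
$$0\le\mathbb E\|m_{n\wedge\tau}-x^*\|^2\le R^2-\frac{2\sigma a\epsilon}G\,\mathbb E[n\wedge\tau].$$
Letting $n\to\infty$ gives the first claim. For fixed $N$ and $\beta$, the quantity $\mathcal E_0/(G\sigma)$ is of order $d$, while $\bar\rho=O(\sqrt d)$. This gives the second claim. The last claim is Lemma 5.6. ∎

For example, if $\beta\ge\frac12\sqrt{\log N}$, then Lemma 3.3 gives $\mathcal E_0\le4G\sigma d/\sqrt{\log N}$. This holds however concentrated the weights are.

**Theorem 6.2** (Formal version of the second part of Theorem 1.4)**.** *Suppose that*

- *$f$ is convex, and $N\ge2$, $\sigma>0$ and $\lambda>0$ are arbitrary;*
- *$x^\circ$ is any point with $\|m_0-x^\circ\|\le R$;*
- *$\bar f:=\max_{\|x-x^\circ\|\le6\sigma d}f(x)$.*

*Let $\tau$ be the number of iterations up to and including the first one that draws a sample of cost at most $\bar f+6\lambda d$. Then*
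$$\mathbb E\tau\le6+\frac{R^2}{2\sigma^2d}.$$

*Proof.* Replacing $f$ by $\max\{f,\bar f\}$ changes no sample drawn in the first $\tau$ iterations, and it does not change $\tau$. So we may assume that Lemma 4.2 applies. Let $P_t$ be the probability $P$ of that lemma at $m_t$. Then
$$\sum_{t<n}\mathbb E[\mathbf 1_{t<\tau}P_t]=\Pr[\tau\le n]\le1 .$$
Summing Lemma 4.2 over $t<n\wedge\tau$ gives $0\le R^2-2\sigma^2d\,(\mathbb E[n\wedge\tau]-6)$. Let $n\to\infty$. ∎

This covers quadratic costs. If $f$ is convex and $L$-smooth with minimizer $x^\circ$, take $\sigma=\sqrt{\epsilon/L}/(6d)$ and any $\lambda\le\epsilon/(12d)$. Then two samples per iteration give error $\epsilon$ within $6+18dLR^2/\epsilon$ expected iterations.

### 6.2 Convergence for Non-convex Costs

**Theorem 6.3** (Formal version of Theorem 1.5)**.** *Let $f$ be $G$-Lipschitz and bounded below. Let $\lambda=\sigma G$, and let $\omega\le\sqrt d$ be as in Section 4.3.*

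- *Part 1. For all $N\ge2$ and $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\frac{\mathbb E\|\nabla F(m_t)\|^2}{G^2}\le\frac{2(F(m_0)-\inf f)}{\lambda T}+C\Big(\frac\omega N+\frac1{\sqrt N}\Big).$$
- *Part 2. Let $f(x)=G\|x\|$ and $\|m_0\|\ge3\sigma\sqrt d$. If $32N\sqrt{2\log(8NT)}\le\sqrt d$, then the left side is at least $1/8$.*

*Proof.* In the original units, Lemma 4.4 states that
$$\frac{\mathbb E[F(m_{t+1})\mid m_t]-F(m_t)}\lambda\le-\frac{\|\nabla F(m_t)\|^2}{2G^2}+C\Big(\frac\omega N+\frac1{\sqrt N}\Big).$$
Summing over $t$ and using $F\ge\inf f$ proves Part 1. Part 2 follows from Lemma 5.7. ∎

The sample size in Part 1 can be independent of $d$. Suppose that $f(x)=\phi(Ax)$, where $\phi$ is $1$-Lipschitz and $A$ maps the controls linearly to a trajectory. With $G=\|A\|_{\rm op}$ we get $\omega\le\|A\|_F/\|A\|_{\rm op}$, the square root of the stable rank of $A$. We do not claim that the term $1/\sqrt N$ is tight.

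### 6.3 Tight Iteration Complexity of MPPI

**Theorem 6.4** (Main result, formal version of Theorem 1.3)**.** *Let $G,R,\epsilon>0$.*

- *Part 1. Let $2\le N\le e^d$. Let $f$ be $G$-Lipschitz and star-convex about $x^*$, with $\|m_0-x^*\|\le R$. Run MPPI with*
$$\beta:=\frac12\sqrt{\log\max\{2,N/\sqrt d\}},\qquad\sigma:=\frac\epsilon{24G(d/N+\sqrt d)},\qquad\lambda:=\frac{\sigma G}\beta .$$
*Then $\mathbb E\,\tau_\epsilon\le C\,\Lambda(N,d)\,G^2R^2/\epsilon^2$.*
- *Part 2. Let $d\ge d_0$, $2\le N\le e^{c_0d}$ and $e^{-c_0d}\le\epsilon/(GR)\le1/256$. There are a convex $G$-Lipschitz cost and a point $m_0$ at distance $R$ from a minimizer such that every monotone averaging method satisfies*
$$\Pr\big[\tau_\epsilon>c\,\Lambda(N,d)\,G^2R^2/\epsilon^2\big]\ge1/2 .$$

*Proof.* **Proof of Part 1.** Put $M:=\max\{2,N/\sqrt d\}$, so that $M\le N$ and $\beta>0.41$. Lemma 3.3 gives $\bar\nu\le\sqrt M/N\le3/4$, and hence $a\ge\beta/4$. Since $N\le e^d$, we have $\bar\rho\le\sqrt d+\sqrt{2\log(4N)}\le3.2\sqrt d$. Therefore
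$$\mathcal E\le G\sigma\Big(\frac{2d\sqrt M}{N\beta}+8\sqrt d\Big)\le12G\sigma\Big(\frac dN+\sqrt d\Big)=\frac\epsilon2 .$$
The second step holds because $\frac{2d\sqrt M}{N\beta}$ is at most $7d/N$ when $M=2$, and at most $4\sqrt d$ when $M=N/\sqrt d$. Theorem 6.1, with $\epsilon/2$ in place of $\epsilon$, gives
$$\mathbb E\,\tau_\epsilon\le\frac{GR^2}{\sigma a\epsilon}\le\frac{96\,G^2R^2}{\epsilon^2}\cdot\frac{d/N+\sqrt d}\beta .$$

If $N\le2\sqrt d$, the last factor is at most $8d/N$. This is at most $8\Lambda(N,d)$, because $\log(1+x)\le x$. If $N>2\sqrt d$, then $\beta^2=\frac18\log(N^2/d)\ge\frac1{16}\log(1+N^2/d)$, and the last factor is at most $6\Lambda(N,d)$.

**Proof of Part 2.** Put $\kappa:=8\epsilon/(GR)$, so that Eq. (6) holds. Take the cost $\frac G2f_\kappa$, and start from $m_0=(y_0,0)$ with $\|y_0\|=R$. The function $f_\kappa$ is homogeneous, and Definition 5.1 is invariant under rescaling points and costs. So we may take $G=2$ and $R=1$, which gives $\epsilon=\kappa/4$.

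Let $\tau$ be the first time at which $\|y_t\|\le1/4$. Since $f_\kappa(y,s)\ge\kappa\|y\|$, we have $\tau\le\tau_\epsilon$. For every integer $T\ge0$,
$$\Pr[\tau_\epsilon\le T]\le\mathbb E\,\Phi(y_{T\wedge\tau})\le\frac14+\frac{CT\kappa^2}{\Lambda(N,d)},$$
where the first step uses $\Phi(y_\tau)=1$, and the second step uses $\Phi(y_0)=1/4$ and Lemma 5.5. The right side is at most $1/2$ whenever $T\le\Lambda(N,d)/(4C\kappa^2)$. Substituting $\kappa=8\epsilon/(GR)$ proves the claim. ∎
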